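\documentclass[onecolumn,amsmath,amssymb,aps,prb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{From the exponential to the linear ramp: spectral form factors of interacting fermions with single-particle CUE statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Free fermions with random matrix single-particle statistics have a spectral form factor (SFF) that grows exponentially in time, whereas interacting chaotic systems are expected to show a linear ramp. We determine rigorously how one behavior turns into the other. Our Floquet operator on $L$ modes is a Haar-random free-fermion unitary followed by an arbitrary fixed number-conserving circuit of bounded depth and gate size. In a sector whose density is bounded away from zero and one, we prove that the SFF is asymptotic to $t/(1-Z^t)^{t-1}$ for all integer times $1\le t\ll L^{1/4}$, where $Z$ is the quasiparticle weight of the circuit. The hypothesis is that $Z$ stays away from one, together with an explicit condition near half filling that excludes particle-hole symmetry. Arbitrarily weak interactions thus produce a linear ramp, with no fine tuning and no large local dimension. We also obtain the joint moments of the traces, which become Gaussian on the ramp. When the decay rate $\Gamma=-\ln Z$ tends to zero slowly enough with $L$, the exponential ramp ends at $t\simeq\Gamma^{-1}\ln 2$ and the linear ramp begins at $t\simeq\Gamma^{-1}\ln\Gamma^{-1}$.
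\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:Intro}

A generic interacting quantum system is believed to have the spectral correlations of a random matrix~\cite{BGS}. For a random Floquet operator $\mU$, the standard test of this belief is the spectral form factor (SFF) $\E|\Tr\,\mU^t|^2$~\cite{Berry}. In the circular unitary ensemble (CUE) it equals $t$ until $t$ reaches the dimension of the Hilbert space. This is the linear ramp.

Non-interacting fermions fail the test even when each particle moves chaotically. Their SFF has an exponential ramp instead~\cite{LVG,WJS}. Ikeda, Vidmar and Flynn~\cite{IVF,FVI} made this exact for the \emph{single-particle CUE}, which is the second quantization $\hat U$ of a Haar-random $U\in\mathrm{U}(L)$. In particular, they found
\begin{equation}\label{eq:free}
\E|\Tr\,\hat U^t|^2=(1+L/t)^t\qquad\text{when $t$ divides $L$}.
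\end{equation}
They intended this solution as a starting point for the interacting problem, and asked how the linear ramp appears when interactions are added to the matchgate circuits that realize $\hat U$.

A qualitative picture exists. Winer, Jian and Swingle~\cite{WJS} attributed the exponential ramp to a large manifold of saddle points, which interactions should reduce. Liao and Galitski~\cite{LG1,LG2} argued from a sigma model that dephasing gives the soft modes a mass. Their quadratic approximation suppresses the exponential ramp but does not yield the linear one~\cite{LG1}. The crossover has also been seen numerically~\cite{FVI,Nandy}. The linear ramp itself has been derived within a random phase approximation~\cite{KLP,RP}, from formal saddle points~\cite{SSS}, and at infinite local dimension~\cite{CDC}. At finite local dimension it has been proved for dual-unitary circuits, at fixed $t$ in the thermodynamic limit~\cite{BKP1,BKP2}, and for Hamiltonians constructed from them~\cite{Ippoliti}. Recent analytical work on matchgate circuits doped with interacting gates concerns designs and operator spreading in random circuits~\cite{Doped,BRM}, rather than the spectrum of a repeated period.

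Here we answer the question of Refs.~\cite{IVF,FVI} for the unitary class. Let
\begin{equation}\label{eq:model}
\mU=W\hat U,\qquad \mK_N(t)=\E\,|\Tr_N\,\mU^t|^2 ,
\end{equation}
where $W$ is any deterministic number-conserving circuit of bounded depth and gate size, and $\Tr_N$ is the trace over $N$-particle states. The only average is over $U$, and the same $U$ acts in every period. For densities $\nu=N/L$ bounded away from $0$ and $1$, we prove that
\begin{equation}\label{eq:main}
\mK_N(t)=\frac{t}{(1-Z^t)^{t-1}}\left[1+O\!\left(\frac{t^4}{\gamma^3L}\right)\right]
\qquad\text{if }\ t^3(t+\ln L)\le c\,\gamma^3L .
\end{equation}
The quasiparticle weight $Z$ is the probability that a single fermion operator is still a single fermion operator after conjugation by $W$. The parameter $\gamma$, defined in Eq.~\eqref{eq:gamma}, lies between $|1-2\nu|(1-Z)$ and $1-Z$.

All microscopic details of the interaction thus enter the leading term through one number. For small $\Gamma=-\ln Z$, the SFF first grows like Eq.~\eqref{eq:free}, with the lifetime $1/\Gamma$ in place of $L$. It then passes through a maximum and descends onto the CUE ramp. The result holds for times that grow as a power of $L$, and for interactions that vanish as a small power of $L$. It does not reach the Heisenberg time, and the free factor $\hat U$ couples all modes, so the model has no spatial transport.

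Our starting point is the representation of the Haar average as an integral over a Grassmannian. This is the fermionic color-flavor transformation~\cite{Zirnbauer}, a consequence of skew Howe duality~\cite{Howe}, and it has recently been developed in the language of free-fermion commutants~\cite{Braccia,STT,LM}. The main new ingredient is an exact formula for the action of $W$ on one-body correlations between replicas. It shows that the integral concentrates on pairings of forward with backward replicas, with bounds that remain useful as the number of replicas grows. The pairings give the factor $t$ in Eq.~\eqref{eq:main}, and the fluctuations around them give the denominator.

Section~\ref{sec:overview} defines $Z$ and $\gamma$, states the theorem, and sets up the integral. Section~\ref{sec:loc} localizes the integral, and Sec.~\ref{sec:fluct} evaluates it. Section~\ref{sec:cons} derives the ramp, the statistics of the traces and a scaling collapse. Section~\ref{sec:circuits} treats explicit circuits, and Sec.~\ref{sec:concl} describes what remains open.

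\section{Overview of the interacting single-particle CUE}\label{sec:overview}

\subsection{The model and its non-interacting limit}

Let $c_1,\dots,c_L$ be fermionic modes and $n_i=c_i^\dagger c_i$. The circuit $W$ has at most $d$ layers. Each layer is a product of number-conserving unitaries on disjoint sets of at most $q$ modes, and no geometry is assumed. Conjugation by $W$ or $W^\dagger$ therefore spreads an operator on one mode over a \emph{light cone} of at most $q^d$ modes, and in either case each mode lies in at most $q^d$ light cones.

We assume $\nu_0\le\nu\le1-\nu_0$ with $\nu_0>0$, and write $v=\nu(1-\nu)$. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $d,q,\nu_0$, and may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

Replacing $U$ by $e^{i\varphi}U$ multiplies $\Tr_N\,\mU^t$ by $e^{iNt\varphi}$. Different sectors are thus uncorrelated, and the SFF of the full Fock space is $\sum_N\mK_N(t)$.

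For $W=1$ the exponential ramp is present in each sector. By a theorem of Rains~\cite{Rains}, the spectrum of $U^t$ is distributed as the union of $t$ independent CUE spectra of sizes $L_j=\lceil(L-j)/t\rceil$, $0\le j<t$. Orthogonality of characters then gives
\begin{equation}
\mK_N(t)\big|_{W=1}=\#\Big\{(k_0,\dots,k_{t-1})\in\mathbb Z^t:\ 0\le k_j\le L_j,\ \sum_jk_j=N\Big\}.
\end{equation}
This is of order $L^{t-1}$ at fixed $t$, and its sum over $N$ reproduces Eq.~\eqref{eq:free}.

\subsection{Quasiparticle weight}\label{ssec:Z}

Let $\omega_\mu$ be the state in which the modes are occupied independently with probability $\mu\in(0,1)$. Consider ordered monomials $M_\mu=m_1\cdots m_L$ with $m_j\in\{1,c_j,c_j^\dagger,n_j-\mu\}$, where these four factors have degrees $0,1,1,2$. They form an orthogonal basis for the inner product $\omega_\mu(A^\dagger B)$. Expand
\begin{equation}\label{eq:expand}
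A_i\equiv W^\dagger c_iW=\sum_MG_{iM}(\mu)\,M_\mu .
\end{equation}
For each $i$ at most $C$ terms occur, and the $G_{iM}$ are polynomials in $\mu$ of bounded degree with bounded coefficients.

Every monomial that occurs removes one particle. It therefore has odd degree $2k+1$ and squared norm $\mu[\mu(1-\mu)]^k$. Define
\begin{equation}
p_\mu(u)=\sum_{k\ge0}\big[\mu(1-\mu)u\big]^k\,\frac1L\sum_i\sum_{\deg M=2k+1}|G_{iM}(\mu)|^2 .
\end{equation}
Since $W$ preserves $\omega_\mu$, we have $\omega_\mu(A_i^\dagger A_i)=\mu$, which says that $p_\mu(1)=1$. So $p_\mu$ generates a probability distribution of operator sizes, and
\begin{equation}\label{eq:convex}
p_\mu(u)\le1-[1-p_\mu(0)](1-u)\qquad(0\le u\le1).
\end{equation}

We write $p=p_\nu$, and $G_{ij}$ for the coefficient of $c_j$ in Eq.~\eqref{eq:expand} at $\mu=\nu$. The two parameters of the theorem are
\begin{equation}\label{eq:gamma}
Z=p(0)=\frac1L\sum_{i,j}|G_{ij}|^2,\qquad
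\gamma=1-\max_{0\le u\le u_*}|p(-u)|,\qquad u_*=\frac{\min(\nu,1-\nu)}{\max(\nu,1-\nu)} .
\end{equation}
Here $G_{ij}=\omega_\nu(\{A_i,c_j^\dagger\})$ is the Green function of one application of $W$, and $Z=1$ exactly when $W$ is a free-fermion unitary. Using Eq.~\eqref{eq:convex} for the first lower bound, and separating even from odd $k$ for the second, we find
\begin{equation}\label{eq:gammabounds}
\max\Big\{|1-2\nu|(1-Z),\ \tfrac12\big(1-|p(-1)|\big)\Big\}\le\gamma\le1-Z .
\end{equation}
An interacting circuit can thus have $\gamma=0$ only if $\nu=1/2$ and $p(-1)=\pm1$. Section~\ref{sec:circuits} gives an example, which has an extra antiunitary symmetry.

\subsection{Joint moments of the traces}

For a permutation $\sigma\in\mathbb S_n$, let $\mathcal T_\sigma$ be the product of $\Tr_N\,\mU^{\ell}$ over the cycles of $\sigma$, where $\ell$ is the length of the cycle. We study the moments $\mM(\sigma,\tau)=\E[\mathcal T_\sigma\overline{\mathcal T_\tau}]$. Let $z_\sigma=\prod_\ell\ell^{m_\ell}m_\ell!$, where $m_\ell$ counts the cycles of length $\ell$, and set
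\begin{equation}\label{eq:D}
D_\sigma(Z)=\int_{[-\pi,\pi]^n}\frac{d\alpha}{(2\pi)^n}\prod_{\mathcal O}\Big(1-Z^{|\mathcal O|}\prod_{(a,b)\in\mathcal O}e^{i(\alpha_a-\alpha_b)}\Big)^{-1}.
\end{equation}
The outer product runs over the orbits $\mathcal O$ of $\sigma$ on ordered pairs $(a,b)$ with $a\ne b$.

\begin{theorem}\label{thm:main}
Let $W$ be a number-conserving circuit of depth at most $d$ with gates on at most $q$ modes, and let $\nu_0\le N/L\le1-\nu_0$. Put $\Lambda=\gamma^3L$. Suppose that $\sigma,\tau\in\mathbb S_n$ and that
\begin{equation}\label{eq:hyp}
n^3(n+\ln L)\le c\Lambda
\end{equation}
with $c=c(d,q,\nu_0)>0$ small enough. If $\sigma$ and $\tau$ have different cycle types, then $|\mM(\sigma,\tau)|\le e^{-c\Lambda/n}$. If they have the same cycle type, then
\begin{equation}
\mM(\sigma,\tau)=z_\sigma D_\sigma(Z)\big[1+O(n^4/\Lambda)\big].
\end{equation}
\end{theorem}

If $\sigma$ is a single cycle of length $t$, then $z_\sigma=t$. There are $t-1$ orbits, each of length $t$, and the phases cancel on each of them. This gives Eq.~\eqref{eq:main}. At $Z=0$ we have $D_\sigma=1$, and the leading term is the CUE moment of Diaconis and Shahshahani~\cite{DS}.

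\subsection{Replica representation of the moments}\label{ssec:replica}

Let $\Xi$ be an antiunitary operator whose conjugation action exchanges $c_i$ and $c_i^\dagger$ for every $i$, and put $\tilde W=\Xi W\Xi^{-1}$. Writing $\hat U$ as the exponential of a quadratic operator shows that $\Xi\hat U\Xi^{-1}=\hat U/\det U$. Hence
\begin{equation}
\overline{\Tr_N\,\mU^t}=\Tr_{L-N}\big(\tilde W\hat U/\det U\big)^t .
\end{equation}

Introduce $2n$ replicas with anticommuting modes $f_{ai}$. The \emph{forward} replicas $a=1,\dots,n$ have sign $\epsilon_a=1$, and the \emph{backward} replicas $a=\bar1,\dots,\bar n$ have $\epsilon_a=-1$. \emph{Site} $i$ consists of the $2n$ modes $f_{ai}$. Let $\bW$ act as $W$ on each forward replica and as $\tilde W$ on each backward one. It has the same light cones as $W$.

For $g\in\mathrm{GL}(2n)$, let $\hat g$ be the second quantization of $g$ acting on the replica index. If $g=g_+\oplus g_-$ and both blocks are permutation matrices times diagonal matrices, then $\hat g$ commutes with $\bW$. For such $g$ we put $\chi(g)=(\det g_+)^N(\det g_-)^{L-N}$. The projector onto $N$ particles in each forward replica and $L-N$ in each backward replica is
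\begin{equation}\label{eq:Pi}
\Pi=\int dh\,\chi(h)^{-1}\hat h ,
\end{equation}
where $h$ is a uniformly distributed diagonal unitary.

Now take $g=\sigma\oplus\tau$. On the range of $\Pi$, the operator $\hat g$ permutes the replicas with the fermionic sign $\chi(g)$. Therefore
\begin{equation}
\mM(\sigma,\tau)=\chi(g)^{-1}\Tr\big[\bW\Pi\hat gP\big],\qquad P=\E\big[(\det U)^{-n}\hat U^{\otimes2n}\big].
\end{equation}
The operator $P$ projects onto the subspace $V$ on which $\mathrm U(L)$ acts by $(\det U)^n$. Skew Howe duality~\cite{Howe} states that $V$ is the irreducible representation of $\mathrm U(2n)$ with highest weight $(L^n,0^n)$. Its dimension is $\prod_{j,k=1}^n\frac{L+j+k-1}{j+k-1}\le(L+1)^{n^2}$.

Let $Q$ be an orthogonal projector of rank $n$ on $\mathbb C^{2n}$. Let $|Q\rangle$ be the normalized state in which the range of $Q$ is filled at every site, so that $\langle Q|f_{bj}^\dagger f_{ai}|Q\rangle=\delta_{ij}Q_{ab}$. This product state lies in $V$. Schur's lemma gives $P=\dim V\int dQ\,|Q\rangle\langle Q|$, with $dQ$ the invariant probability measure. We arrive at the exact formula
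\begin{equation}\label{eq:integral}
\mM(\sigma,\tau)=\frac{\dim V}{\chi(g)}\int dQ\,\langle Q|\bW\Pi\hat g|Q\rangle .
\end{equation}

We will use the following coordinates. Almost every $Q$ projects onto the column space of
\begin{equation}
\Psi(X)=\begin{pmatrix}\sqrt\nu\,X\\ \sqrt{1-\nu}\,I\end{pmatrix}
\end{equation}
for a unique complex $n\times n$ matrix $X$. We call this projector $Q(X)$. Let $|X\rangle$ be the unnormalized state formed by the wedge product of the columns of $\Psi(X)$ at every site. Then
\begin{equation}\label{eq:action}
\langle X|X\rangle=\Delta(X)^L,\qquad\Delta(X)=\det\big[(1-\nu)I+\nu X^\dagger X\big],\qquad
\widehat{g_+\oplus g_-}\,|X\rangle=(\det g_-)^L|g_+Xg_-^{-1}\rangle .
\end{equation}
The invariant measure is proportional to $\Delta^{-2n}dX$. Its normalization follows from Hua's integral $\int dX\det(I+X^\dagger X)^{-2n}=\pi^{n^2}/\prod_{j,k=1}^n(j+k-1)$~\cite{Hua}, which gives
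\begin{equation}\label{eq:measure}
\dim V\,dQ=\kappa\Big(\frac{Lv}\pi\Big)^{n^2}\frac{dX}{\Delta(X)^{2n}},\qquad
\kappa=\prod_{j,k=1}^n\Big(1+\frac{j+k-1}L\Big)=1+O(n^3/L).
\end{equation}

\section{Localization onto pairings}\label{sec:loc}

In this section we show that the integrand of Eq.~\eqref{eq:integral} is exponentially small unless $Q$ is close to a pairing. We first check that pairings are invariant under $\bW$. We then show that other states lose one-body purity, and convert this loss into a bound on overlaps.

\subsection{Pairings}

A \emph{pairing} is a projector $Q(X)$ for which $X$ is a permutation matrix times a diagonal unitary. Equivalently, $Q$ matches forward with backward replicas and is a direct sum of blocks
\begin{equation}
\begin{pmatrix}\nu&\sqrt v\,e^{i\varphi_a}\\ \sqrt v\,e^{-i\varphi_a}&1-\nu\end{pmatrix}.
\end{equation}
Let $\mP$ be the set of pairings. We claim that
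\begin{equation}\label{eq:fixed}
\bW|Q_0\rangle=|Q_0\rangle\qquad(Q_0\in\mP).
\end{equation}

By Eq.~\eqref{eq:action} it suffices to treat the state $|I\rangle$. The map $\mR(A)=\Xi A^\dagger\Xi^{-1}$ is linear, fixes $c_i$ and $c_i^\dagger$, and reverses products. With $x=\sqrt{\nu/(1-\nu)}$ we have $f_{ai}|I\rangle=xf_{\bar ai}|I\rangle$ and $f_{ai}^\dagger|I\rangle=-x^{-1}f_{\bar ai}^\dagger|I\rangle$. Apply these relations successively to a word with $m$ creation and $m$ annihilation operators in replica $a$. The result is the reversed word in replica $\bar a$, multiplied by $(-1)^m(-1)^{m(2m-1)}=1$. So $W$ on replica $a$ acts on $|I\rangle$ as $\mR(W)=\tilde W^\dagger$ on replica $\bar a$. This proves Eq.~\eqref{eq:fixed}.

\subsection{The one-body density matrix}

Fix $Q$, and define the site-averaged one-body density matrix of $\bW|Q\rangle$ by
\begin{equation}
\Phi_{ab}=\frac1L\sum_i\langle Q|\bW^\dagger f_{bi}^\dagger f_{ai}\bW|Q\rangle .
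\end{equation}
Number conservation gives $\Phi_{aa}=Q_{aa}$. The purity loss $\|Q\|^2-\|\Phi\|^2$ is a site-averaged version of a known measure of non-Gaussianity~\cite{SST}.

Put $\mu_a=Q_{aa}$ for forward $a$ and $\mu_a=1-Q_{aa}$ for backward $a$, and let $\delta_a=\mu_a-\nu$. Among the replicas $b$ of sign opposite to $a$, let $a^*$ be one that maximizes $|Q_{ab}|$. The weight of $Q$ outside the diagonal and these entries is
\begin{equation}
\eta=\sum_a\eta_a,\qquad\eta_a=\sum_{b\ne a,a^*}|Q_{ab}|^2 .
\end{equation}

\begin{lemma}\label{lem:purity}
If $\|\delta\|\le c\gamma$, then $\|Q\|^2-\|\Phi\|^2\ge\gamma\eta/2$.
\end{lemma}

\begin{proof}
We have $\tilde W^\dagger c_i\tilde W=\mR(A_i)$. Suppose a monomial has $2l+1$ factors of degree one and $k-l$ factors of degree two. Reversing the former gives $(-1)^l$, and $\mR(n_j-\mu)=-[n_j-(1-\mu)]$. Hence $\mR(M_\mu)=(-1)^kM_{1-\mu}$. For either sign of $a$, it follows that
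\begin{equation}
\bW^\dagger f_{ai}\bW=\sum_k\epsilon_a^k\sum_{\deg M=2k+1}G_{iM}(\mu_a)\,M^{(a)} ,
\end{equation}
where $M^{(a)}$ is the monomial in replica $a$ centered at the density $Q_{aa}$.

Let $a\ne b$. The expectation of $M'^{(b)\dagger}M^{(a)}$ in $|Q\rangle$ factorizes over sites. Apart from $\langle1\rangle=1$, the only nonzero factors are
\begin{equation}
\langle f_b^\dagger f_a\rangle=Q_{ab},\qquad\langle f_bf_a^\dagger\rangle=-\overline{Q_{ab}},\qquad
\big\langle(f_b^\dagger f_b-Q_{bb})(f_a^\dagger f_a-Q_{aa})\big\rangle=-|Q_{ab}|^2 .
\end{equation}
So the expectation vanishes unless $M'=M$. In that case the contractions are nested and produce no further sign, and the expectation is $Q_{ab}(-|Q_{ab}|^2)^k$. We obtain the exact formula
\begin{equation}\label{eq:Phi}
\Phi_{ab}=Q_{ab}\sum_k\big(-\epsilon_a\epsilon_b|Q_{ab}|^2\big)^k\frac1L\sum_i\sum_{\deg M=2k+1}G_{iM}(\mu_a)\overline{G_{iM}(\mu_b)} .
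\end{equation}

Since $Q^2=Q$, we have $\sum_{b\ne a}|Q_{ab}|^2=\mu_a(1-\mu_a)\equiv v_a$. The numbers $u_{ab}=|Q_{ab}|^2/v_a$ therefore sum to one over $b\ne a$. Also $1-p_{\mu_a}(0)\ge1-Z-C\|\delta\|\ge\gamma/2$. The Cauchy--Schwarz inequality in Eq.~\eqref{eq:Phi} and the bound~\eqref{eq:convex} give
\begin{equation}\label{eq:opp}
|\Phi_{ab}|^2\le|Q_{ab}|^2\,p_{\mu_a}(u_{ab})\,p_{\mu_b}(u_{ba})\le|Q_{ab}|^2\Big[1-\frac\gamma2(1-u_{ab})\Big].
\end{equation}

When $\epsilon_a=\epsilon_b$ we can do better. Positivity of $Q$ and of $1-Q$ gives $|Q_{ab}|^2\le\min\{\mu_a\mu_b,(1-\mu_a)(1-\mu_b)\}$, so $|Q_{ab}|^2/v\le u_*+C\|\delta\|$. By Eq.~\eqref{eq:Phi} and the definition of $\gamma$,
\begin{equation}\label{eq:same}
|\Phi_{ab}|\le|Q_{ab}|\Big[\big|p(-|Q_{ab}|^2/v)\big|+C\|\delta\|\Big]\le|Q_{ab}|\Big(1-\frac\gamma2\Big).
\end{equation}

Using Eq.~\eqref{eq:opp} for opposite signs and Eq.~\eqref{eq:same} for equal signs,
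\begin{equation}
\sum_b\big(|Q_{ab}|^2-|\Phi_{ab}|^2\big)\ge\frac\gamma2v_a\Big(1-\sum_{b:\,\epsilon_b\ne\epsilon_a}u_{ab}^2\Big)\ge\frac\gamma2v_a(1-u_{aa^*})=\frac\gamma2\eta_a .
\end{equation}
Summing over $a$ proves the lemma.
\end{proof}

\subsection{Bounds on overlaps}

\begin{lemma}\label{lem:overlap}
Let $Q,Q'$ be projectors of rank $n$, and let $\Phi$ be defined from $Q$.

(a) We have $|\langle Q'|\bW|Q\rangle|\le\exp[-cL(\|Q\|^2-\|\Phi\|^2)/n]$.

(b) Let $C'=2q^d+2$ and $0<r\le1/C'$. If some $Q_0\in\mP$ satisfies $\|Q-Q_0\|\le r$ and $\|Q'-Q_0\|\ge C'r$, then $|\langle Q'|\bW|Q\rangle|\le e^{-cLr^2}$.
\end{lemma}

\begin{proof}
Let $\hat m_i$ count the particles at site $i$ in the range of $1-Q'$. Let $\mathsf e_i$ project onto $\hat m_i=0$, and put $x_i=\|(1-\mathsf e_i)\bW|Q\rangle\|^2$.

A greedy coloring divides the sites into at most $q^{2d}$ classes, each having disjoint light cones. For $i$ in one class, the even operators $\bW^\dagger\mathsf e_i\bW$ have disjoint supports, so the expectation of their product in $|Q\rangle$ factorizes. Since $\mathsf e_i|Q'\rangle=|Q'\rangle$, the squared overlap is at most the product of $1-x_i$ over the class. Choosing the best class gives
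\begin{equation}
|\langle Q'|\bW|Q\rangle|^2\le\exp\Big(-q^{-2d}\sum_{i=1}^Lx_i\Big).
\end{equation}

For (a), use $\hat m_i\le n(1-\mathsf e_i)$ and $\tr\Phi=\|Q\|^2=\|Q'\|^2=n$. These give
\begin{equation}
\frac nL\sum_ix_i\ge\tr[(1-Q')\Phi]\ge n-\tfrac12\big(\|Q'\|^2+\|\Phi\|^2\big)=\tfrac12\big(\|Q\|^2-\|\Phi\|^2\big).
\end{equation}

For (b), let $\xi(Q)$ be the state of one site in $|Q\rangle$. In terms of the principal angles $\vartheta_k$ between two ranges, $|\langle\xi(Q),\xi(Q_0)\rangle|^2=\prod_k\cos^2\vartheta_k$ and $\|Q-Q_0\|^2=2\sum_k\sin^2\vartheta_k$. With a suitable choice of phase, it follows that $\|\xi(Q)-\xi(Q_0)\|\le r$. Applied to $Q'$, the same identities give $\|(1-\mathsf e_i)|Q_0\rangle\|^2\ge1-e^{-C'^2r^2/2}\ge C'^2r^2/4$.

The value of $x_i$ is unchanged if we replace $\xi(Q)$ by $\xi(Q_0)$ outside the light cone of $i$. The resulting state is within $q^dr$ of $|Q_0\rangle$, which is fixed by $\bW$. Hence $\sqrt{x_i}\ge C'r/2-q^dr=r$ for every $i$.
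\end{proof}

\begin{lemma}\label{lem:loc}
If $0<r\le\gamma$ and $Q$ has distance at least $r$ from $\mP$, then $|\langle Q|\bW\Pi\hat g|Q\rangle|\le e^{-c\gamma r^2L/n}$.
\end{lemma}

\begin{proof}
Suppose that $\|\delta\|^2+\eta$ is below a small constant. Then $|Q_{aa^*}|^2=v_a-\eta_a>\eta$, which forces $(a^*)^*=a$, so $a\mapsto a^*$ is a matching. Moreover $|Q_{aa^*}|=\sqrt v+O(|\delta_a|+\eta_a)$. The pairing with this matching and these phases is then at squared distance at most $C(\|\delta\|^2+\eta)$ from $Q$. For a small constant $c'$, the hypothesis therefore leaves two cases.

In the first case, $\|\delta\|<c'r$ and $\eta\ge c'^2r^2$. By Eq.~\eqref{eq:Pi}, and because $\hat h\hat g$ commutes with $\bW$, the matrix element is at most $\sup_{Q'}|\langle Q'|\bW|Q\rangle|$ in modulus. Lemmas~\ref{lem:purity} and~\ref{lem:overlap}(a) give the claim.

In the second case, $\|\delta\|\ge c'r$. Since $\Pi$ commutes with the unitary $\bW\hat g$, the matrix element is at most $\|\Pi|Q\rangle\|^2$ in modulus. Let $\nu_a=\nu$ for forward and $\nu_a=1-\nu$ for backward replicas. Let $\lambda$ be the diagonal matrix with entries $\lambda_a=(\nu_a-Q_{aa})/2$, and let the columns of $\Psi$ be an orthonormal basis of the range of $Q$. We use $\ln\det A\le\tr(A-I)$ for positive $A$, and $e^x-1\le x+x^2$ for $|x|\le1$. The exponential Chebyshev inequality gives
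\begin{equation}
\|\Pi|Q\rangle\|^2\le e^{-L\sum_a\lambda_a\nu_a}\det(\Psi^\dagger e^\lambda\Psi)^L
\le\exp\Big(L\sum_a\big[(Q_{aa}-\nu_a)\lambda_a+\lambda_a^2\big]\Big)=e^{-L\|\delta\|^2/4},
\end{equation}
which is stronger than the claim.
\end{proof}

\section{Fluctuations around a pairing}\label{sec:fluct}

We now evaluate the integral near $\mP$. Call a quantity \emph{negligible} if its modulus is at most $L^{Cn^2}e^{-c\Lambda/n}$. Three constants are chosen in order: a large $C_*$, then a small $c_*$, and finally the constant in Eq.~\eqref{eq:hyp}. We work at the radius $r=c_*\gamma$. The constants in the definition of negligible may depend on $C_*$ and $c_*$.

\subsection{Cluster expansion of the overlap}

\begin{lemma}\label{lem:cluster}
There is a constant $r_0>0$, independent of $n$ and $L$, such that for $\|B\|,\|B'\|\le r_0$,
\begin{equation}
\langle I+B'|\bW|I+B\rangle=\det(I+\nu B'^\dagger)^L\det(I+\nu B)^L\,e^{LF}.
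\end{equation}
Here $F$ is holomorphic in $(\overline{B'},B)$, is bounded by $C$, and satisfies
\begin{equation}\label{eq:F}
F=v\sum_a\overline{B'_{aa}}B_{aa}+vZ\sum_{a\ne b}\overline{B'_{ab}}B_{ab}+O\big(\|B\|^3+\|B'\|^3\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi_\perp$ be the $2n\times n$ matrix with blocks $\sqrt{1-\nu}\,I$ and $-\sqrt\nu\,I$. Then
\begin{equation}
\Psi(I+B)=\big[\Psi(I)+\Psi_\perp T\big](I+\nu B),\qquad T=\sqrt v\,B(I+\nu B)^{-1}.
\end{equation}
The state of one site is therefore $\det(I+\nu B)(\Omega+\zeta)$, where $\Omega$ is its value at $B=0$ and $\zeta\perp\Omega$. We have $\|\zeta\|^2=\det(I+T^\dagger T)-1\le Cr_0^2$. Let $K_i=|\zeta\rangle\langle\Omega|$ act on site $i$, and define $K_i'$ in the same way from $B'$. By Eq.~\eqref{eq:fixed}, the overlap divided by the two determinant factors is
\begin{equation}\label{eq:polymer}
\langle I|\prod_j(1+K_j'^\dagger)\prod_i(1+\bW K_i\bW^\dagger)|I\rangle .
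\end{equation}

The $2L$ operators $K_j'^\dagger$ and $\bW K_i\bW^\dagger$ are even and have operator norm at most $Cr_0$. Join two of them when their supports meet. This defines a graph of bounded degree. When Eq.~\eqref{eq:polymer} is expanded, each term factorizes over connected components, and a component with $k$ vertices has weight at most $(Cr_0)^k$.

The Koteck\'y--Preiss theorem~\cite{KP} applies to such a sum once $Cr_0$ is below a constant that depends only on the degree. It states that the sum has a logarithm that is holomorphic in the weights, vanishes when they do, and is bounded by a constant times the number of vertices. This defines $F$ and bounds it. After halving $r_0$, Cauchy's estimate on complex lines bounds the Taylor remainder uniformly in $n$.

It remains to find the quadratic term. By Eq.~\eqref{eq:fixed}, $F$ vanishes if $B=0$ or $B'=0$. The part of $\prod_i(1+K_i)|I\rangle$ that is linear in $T$ is $\sum_{a,b}T_{ab}|ab\rangle$, where $a,b$ are forward replicas and
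\begin{equation}
|ab\rangle=v^{-1/2}\Big(\sum_if_{ai}^\dagger f_{bi}-N\delta_{ab}\Big)|I\rangle .
\end{equation}
These vectors are orthogonal and have squared norm $L$. Number conservation gives $\bW|aa\rangle=|aa\rangle$. The total particle number of each pair $\{a,\bar a\}$ is also conserved, so $\bW$ has no matrix elements between different $|ab\rangle$.

The state $|I\rangle$ is a product over these pairs, and it restricts to $\omega_\nu$ on each forward replica. For $a\ne b$ we thus have
\begin{equation}
\langle ab|\bW|ab\rangle=\frac1v\sum_{i,j}\omega_\nu(A_jc_i^\dagger)\,\omega_\nu(A_j^\dagger c_i)=\sum_{i,j}|G_{ji}|^2=LZ .
\end{equation}
Since $T=\sqrt vB+O(\|B\|^2)$, this proves Eq.~\eqref{eq:F}.
\end{proof}

\subsection{Reduction to a nondegenerate saddle point}\label{ssec:saddle}

For $\varpi\in\mathbb S_n$, let $\mathcal N_\varpi$ be the set of matrices
\begin{equation}
X=e^{s+i\varphi}(I+Y)\varpi,\qquad\|s\|\le r,\quad\|Y\|\le r,
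\end{equation}
where $s$ and $\varphi$ are real and diagonal, and $Y$ has zero diagonal. These sets are disjoint, and each is invariant under multiplication by diagonal unitaries on either side.

In terms of the blocks of $Q=Q(X)$, we have $X=\sqrt{(1-\nu)/\nu}\;Q_{+-}Q_{--}^{-1}$. Together with $Q=\Psi(\Psi^\dagger\Psi)^{-1}\Psi^\dagger$, this shows that $\|X-I\|$ and $\|Q(X)-Q(I)\|$ are comparable, uniformly in $n$, when either is small. So the sets $\mathcal N_\varpi$ cover the $cr$-neighborhood of $\mP$. By Lemma~\ref{lem:loc}, the rest of the integral~\eqref{eq:integral} is negligible.

Conjugation by $1\oplus\varpi$ turns the integral over $\mathcal N_\varpi$ into an integral over $\mathcal N_{\rm id}$, with $\tau$ replaced by $\tau'=\varpi\tau\varpi^{-1}$. We remove the diagonal factor from both states by the exact identity
\begin{equation}
\Pi|e^{s+i\varphi}(I+Y)\rangle=e^{N\tr(s+i\varphi)}\,\Pi|I+Y\rangle .
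\end{equation}
Next we insert Eq.~\eqref{eq:Pi} with $h=e^{i(\theta+\alpha)}\oplus e^{i\alpha}$, where $\theta$ and $\alpha$ are diagonal with entries in $[-\pi,\pi]$. The Jacobian is $dX=e^{2n\tr s}\,ds\,d\varphi\,dY$, and the integral over $\varphi$ cancels the normalization of the integral over $\theta$. By Eq.~\eqref{eq:measure}, the contribution of $\mathcal N_\varpi$ is
\begin{equation}\label{eq:local}
\kappa\Big(\frac{Lv}\pi\Big)^{n^2}\int\frac{d\alpha}{(2\pi)^n}\int ds\,d\theta\,dY\;
\frac{e^{2(N+n)\tr s}}{\Delta\big(e^s(I+Y)\big)^{L+2n}}\,\frac{\langle I+Y|\bW\hat k|I+Y\rangle}{\chi(k)},
\end{equation}
where $k=e^{i(\theta+\alpha)}\sigma\oplus e^{i\alpha}\tau'$.

Collect the variables into $z=(s,\theta,\operatorname{Re}Y,\operatorname{Im}Y)\in\mathbb R^{2n^2}$. Expanding the logarithm gives
\begin{equation}\label{eq:Delta}
\ln\Delta\big(e^s(I+Y)\big)=2\nu\tr s+2v\|s\|^2+v\|Y\|^2-\frac{\nu^2}2\tr\big(Y^2+Y^{\dagger2}\big)+O\big(\|s\|^3+\|Y\|^3\big).
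\end{equation}
Put $Q'=Q(I+Y)$. Comparing Eq.~\eqref{eq:Delta} with its value at $s=0$, we see that the integrand of Eq.~\eqref{eq:local} has modulus at most
\begin{equation}
e^{CLr^3+Cn^{3/2}}\,\big|\langle Q'|\bW|kQ'k^\dagger\rangle\big| .
\end{equation}

The projector $Q'$ is within $Cr$ of $Q(I)$, and $kQ'k^\dagger$ is within $Cr$ of the pairing $Q_0=kQ(I)k^\dagger$. The distance from $Q_0$ to $Q(I)$ is at least $c$ if $\tau'\ne\sigma$, and at least $c\|\theta\|$ if $\tau'=\sigma$. Choose $C_*$ large and $c_*$ small. If $\tau'\ne\sigma$ or $\|\theta\|>C_*r$, Lemma~\ref{lem:overlap}(b) bounds the overlap by $e^{-cLr^2}$, which dominates $e^{CLr^3}$. These contributions are negligible.

We are left with $\tau'=\sigma$ and $\|\theta\|\le C_*r$. Put $\rho=e^{i\alpha}\sigma$. By Eq.~\eqref{eq:action}, all determinant phases cancel:
\begin{equation}
\chi(k)^{-1}\hat k|I+Y\rangle=e^{-iN\tr\theta}|I+B\rangle,\qquad B=e^{i\theta}(I+\rho Y\rho^{-1})-I .
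\end{equation}
We apply Lemma~\ref{lem:cluster} with $B'=Y$. The integrand becomes $e^{-LS+J}$, where
\begin{align}
S&=\big[\ln\Delta-2\nu\tr s\big]-\big[\tr\ln(I+\nu B)-i\nu\tr\theta\big]-\tr\ln(I+\nu Y^\dagger)-F,\\
J&=2n(1-2\nu)\tr s-2n\big[\ln\Delta-2\nu\tr s\big],
\end{align}
and $\Delta=\Delta(e^s(I+Y))$.

Each of the four terms of $S$ extends to a holomorphic function bounded by $C$ on a ball of constant radius in $\mathbb C^{2n^2}$. For $F$ this is Lemma~\ref{lem:cluster}. For the other terms it follows from $|\tr\ln(I+A)-\tr A|\le\|A\|^2$, valid for $\|A\|\le1/2$, because the linear terms have been subtracted and $Y$ has zero diagonal. Up to errors $O(\|z\|^3)$,
\begin{gather}
\tr\ln(I+\nu B)-i\nu\tr\theta=-\frac v2\|\theta\|^2-\frac{\nu^2}2\tr Y^2,\\
\tr\ln(I+\nu Y^\dagger)=-\frac{\nu^2}2\tr Y^{\dagger2},\qquad F=vZ\tr\big(Y^\dagger\rho Y\rho^{-1}\big).
\end{gather}
The terms $\tr Y^2$ and $\tr Y^{\dagger2}$ cancel against Eq.~\eqref{eq:Delta}, leaving
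\begin{equation}\label{eq:hessian}
S=2v\|s\|^2+\frac v2\|\theta\|^2+v\tr\big[Y^\dagger(Y-Z\rho Y\rho^{-1})\big]+O(\|z\|^3).
\end{equation}

The map $\mathrm{Ad}_\rho:Y\mapsto\rho Y\rho^{-1}$ is unitary on the matrices with zero diagonal. Diagonalizing it gives real orthonormal coordinates in which the quadratic part of $S$ is $\sum_ja_jz_j^2$. The coefficients are $2v$ and $v/2$, each $n$ times, and $v(1-Z\lambda)$ twice for each eigenvalue $\lambda$ of $\mathrm{Ad}_\rho$. All of them satisfy $\operatorname{Re}a_j\ge c\gamma$ and $|a_j|\le C$.

\subsection{Laplace's method in growing dimension}

The remaining integral oscillates, and taking absolute values can lose a factor exponential in $n^2$. We therefore rotate the contour before estimating the error. The resulting condition, that the squared dimension be small compared with the large parameter, is familiar from real Laplace integrals~\cite{Katsevich}.

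\begin{lemma}\label{lem:laplace}
Under the hypothesis~\eqref{eq:hyp}, and uniformly in $\alpha$,
\begin{equation}
\int_{\|s\|,\|Y\|\le r,\ \|\theta\|\le C_*r}e^{-LS+J}\,dz=\prod_j\Big(\frac\pi{La_j}\Big)^{1/2}\big[1+O(n^4/\Lambda)\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $f=e^{-LS+J}$ and $S=\sum_ja_jz_j^2+R$. On the complex ball, $|R|\le C\|z\|^3$ and $|J|\le Cn^{3/2}\|z\|$.

Let $\mathsf D$ be the diagonal matrix with entries $-\frac i2\arg a_j$. For $0\le u\le1$, the unitary rotation $e^{u\mathsf D}$ does not decrease the real parts of the quadratic coefficients. For $c_*$ small, it follows that
\begin{equation}\label{eq:shell}
|f(e^{u\mathsf D}x)|\le e^{-c\gamma Lr^2}\qquad\text{for real $x$ with }r\le\|x\|\le(C_*+2)r .
\end{equation}
We may thus restrict the integral to $\|x\|\le r$, with negligible error. Holomorphy gives
\begin{equation}
\partial_u\big[e^{u\tr\mathsf D}f(e^{u\mathsf D}x)\big]=\operatorname{div}_x\big[e^{u\tr\mathsf D}f(e^{u\mathsf D}x)\,\mathsf Dx\big].
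\end{equation}
By the divergence theorem and Eq.~\eqref{eq:shell}, moving from $u=0$ to $u=1$ also changes the integral negligibly. The main term has modulus at least $L^{-Cn^2}$, so both errors are acceptable.

At $u=1$ the integral equals
\begin{equation}
\prod_j\Big(\frac\pi{La_j}\Big)^{1/2}\E\big[e^H;\ \|x\|\le r\big],\qquad H=(J-LR)(e^{\mathsf D}x).
\end{equation}
Here $x_j=y_j/\sqrt{2L|a_j|}$ and $y$ is a standard Gaussian vector, so $\|x\|^2\le C\|y\|^2/(\gamma L)$.

Let $\mathcal B$ be the ball $\|y\|^2\le8\sqrt\Lambda$. By Eq.~\eqref{eq:hyp}, it lies inside $\{\|x\|\le r\}$, and $2n^2\le\sqrt\Lambda$. On $\{\|x\|\le r\}$ we have $|H|\le1+\|y\|^2/4$. The complement of $\mathcal B$ therefore contributes at most
\begin{equation}
e^{1-\sqrt\Lambda}\,\E e^{3\|y\|^2/8}=e^{1-\sqrt\Lambda}\,2^{2n^2}=O(1/\Lambda),
\end{equation}
and the same bound holds for its probability.

Split $H=H_1+H_2$, where $H_1$ consists of the linear term of $J$ and the cubic term of $-LR$. Cauchy's estimates give
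\begin{equation}\label{eq:H}
\|\nabla_yH_1\|\le C\Lambda^{-1/2}\big(\|y\|^2+n^2\big),\qquad|H_2|\le C\Lambda^{-1}\big(\|y\|^4+n\|y\|^2\big).
\end{equation}
The first bound holds everywhere and the second holds on $\mathcal B$. The polynomial $H_1$ is odd, so $\E H_1=\E[H_1;\mathcal B]=0$.

We use three standard dimension-free Gaussian inequalities~\cite{Ledoux,Janson}. The Poincar\'e inequality gives $\E|H_1|^2\le\E\|\nabla H_1\|^2\le Cn^4/\Lambda$. Hypercontractivity for cubic polynomials gives $\E|H_1|^4\le C(\E|H_1|^2)^2$. Finally, $H_1$ composed with the nearest-point projection onto $\mathcal B$ is odd and $C$-Lipschitz, so Gaussian concentration gives $\E[e^{2|H_1|};\mathcal B]\le C$.

By Eq.~\eqref{eq:H}, $H_2$ is bounded by $C$ on $\mathcal B$, and $\E[|H_2|^4;\mathcal B]^{1/4}\le Cn^4/\Lambda$. Now use $|e^H-1-H|\le|H|^2e^{|H|}$ and the Cauchy--Schwarz inequality. They give $\E[e^H;\mathcal B]=1+O(n^4/\Lambda)$.
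\end{proof}

\subsection{Closed form of the moments}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The coefficients listed after Eq.~\eqref{eq:hessian} give
\begin{equation}
\prod_j\Big(\frac\pi{La_j}\Big)^{1/2}=\Big(\frac\pi{Lv}\Big)^{n^2}\frac1{\det(1-Z\,\mathrm{Ad}_\rho)} .
\end{equation}
The first factor cancels the power of $Lv/\pi$ in Eq.~\eqref{eq:local}. The map $\mathrm{Ad}_\rho$ commutes with $Y\mapsto Y^\dagger$, so its spectrum is symmetric under complex conjugation. The determinant therefore lies in $(0,2^{n^2}]$, and the relative error survives the integration over $\alpha$.

On the matrix units, $\mathrm{Ad}_\rho$ acts by $(a,b)\mapsto(\sigma a,\sigma b)$ with the phase $e^{i(\alpha_{\sigma a}-\alpha_{\sigma b})}$. The inverse determinant is thus the integrand of Eq.~\eqref{eq:D}. Each $\varpi$ with $\varpi\tau\varpi^{-1}=\sigma$ contributes $D_\sigma(Z)[1+O(n^4/\Lambda)]$. There are $z_\sigma$ such permutations if the cycle types agree, and none otherwise.

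The sum of all other contributions is negligible. If the constant in Eq.~\eqref{eq:hyp} is small enough, this sum is at most $2^{-n^2}e^{-c\Lambda/n}$ in modulus. Since $D_\sigma(Z)\ge2^{-n^2}$, both assertions follow.
\end{proof}

\section{Ramps and scaling collapse}\label{sec:cons}

In this section $L\to\infty$ with $d,q,\nu_0$ fixed. The circuit and the particle number may depend on $L$.

\subsection{Linear ramp and Gaussian traces}

\begin{corollary}\label{cor:ramp}
Suppose that $\gamma\ge\gamma_0>0$. With constants that also depend on $\gamma_0$,
\begin{equation}
\mK_N(t)=t\big[1+O(tZ^t+t^4/L)\big]\qquad(1\le t\le cL^{1/4}).
\end{equation}
Moreover, fix $k$ and let $t_1<\dots<t_k$ satisfy $t_1\to\infty$ and $t_k=o(L^{1/4})$. Then the variables $t_j^{-1/2}\Tr_N\,\mU^{t_j}$ converge in distribution to independent standard complex Gaussians.
\end{corollary}

\begin{proof}
The first assertion follows from Eq.~\eqref{eq:main} and $Z\le1-\gamma_0$.

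For the second, consider a fixed mixed moment. It vanishes by the phase invariance of $U$ unless the total forward and backward times agree, and in that case Theorem~\ref{thm:main} applies. An ordered pair of cycles of lengths $\ell,\ell'$ gives at most $\min(\ell,\ell')$ orbits in Eq.~\eqref{eq:D}, each of length at least $\max(\ell,\ell')$. Hence $D_\sigma(Z)\to1$. The normalized moment tends to $\prod_jm_j!$ if the $j$th variable and its conjugate both appear $m_j$ times for every $j$, and to zero otherwise. These are the Gaussian moments, and they determine the distribution.
\end{proof}

In particular, $|\Tr_N\,\mU^t|^2/t$ has an exponential limit law on the ramp. This is the lack of self-averaging expected for chaotic spectra~\cite{Prange}.

\subsection{Weak interactions and the Thouless time}

\begin{corollary}\label{cor:weak}
Suppose that $\Gamma=-\ln Z\to0$, that $\Gamma\ge L^{-1/8}$, and that $\gamma/\Gamma$ is bounded below by a positive constant.

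(a) If $\Gamma t\to x\in(0,\infty)$, then
\begin{equation}\label{eq:collapse}
\Gamma\ln\mK_N(t)\to-x\ln(1-e^{-x}).
\end{equation}

(b) Let $t_{\rm Th}=\Gamma^{-1}(\ln\Gamma^{-1}+\ln\ln\Gamma^{-1})$. If $\Gamma(t-t_{\rm Th})\to y\in(-\infty,\infty]$ and $t^4=o(\Gamma^3L)$, then $\mK_N(t)/t\to\exp(e^{-y})$.
\end{corollary}

\begin{proof}
We have $\Gamma^3L\ge L^{5/8}$ and $t_{\rm Th}^4=O(L^{1/2}\ln^4L)$. So Eq.~\eqref{eq:main} applies in both cases, with vanishing error. It gives $\ln[\mK_N(t)/t]=-(t-1)\ln(1-e^{-\Gamma t})+o(1)$, which proves (a). In case (b), $te^{-\Gamma t}\to e^{-y}$.
\end{proof}

At small $x$ the function~\eqref{eq:collapse} behaves as $x\ln(1/x)$. The free result~\eqref{eq:free} has the same behavior in the variable $t/L$. The function is maximal at $x=\ln2$, where $\ln\mK_N\simeq(\ln2)^2/\Gamma$. The SFF thus overshoots the ramp by a factor exponential in the quasiparticle lifetime. A peak of this kind appears in the kicked Ising numerics of Ref.~\cite{FVI}, although that model is not covered by our theorem. The tail $\ln(\mK_N/t)\simeq te^{-\Gamma t}$ has the form of the dephasing term in Ref.~\cite{LG1}.

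\section{Quantum circuit realizations}\label{sec:circuits}

Every $U\in\mathrm U(L)$ factors into $O(L)$ layers of unitaries on neighboring modes~\cite{Clements}. After a Jordan--Wigner transformation, $\hat U$ is therefore a nearest-neighbor matchgate circuit on $L$ qubits. A general number-conserving two-qubit gate is a matchgate times a controlled phase $e^{-i\phi n_in_{i+1}}$. The natural interacting layer is thus
\begin{equation}\label{eq:example}
W=\exp\Big(-i\phi\sum_{\{i,j\}\in\mathcal G}n_in_j\Big),
\end{equation}
where $\mathcal G$ is a graph with bounded vertex degrees $k_i$. An edge coloring writes $W$ as a circuit of bounded depth.

Here $A_i=c_i\prod_{j\sim i}e^{-i\phi n_j}$. Expanding each factor in $1$ and $n_j-\nu$ gives
\begin{equation}
p(u)=\frac1L\sum_i(1-w+wu)^{k_i},\qquad w=4\nu(1-\nu)\sin^2\frac\phi2 .
\end{equation}
If $w\le2/3$, then $|1-w-wu|\le1-w$ on $[0,1]$, and so $\gamma=1-Z$.

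For the nearest-neighbor ring, $Z=(1-w)^2$, and $\gamma>0$ whenever $0<w<1$. For fixed $\phi$ and $\nu$ in this range, and for $1\le t\le cL^{1/4}$,
\begin{equation}\label{eq:ring}
\mK_N(t)=\frac t{\big[1-(1-w)^{2t}\big]^{t-1}}\big[1+O(t^4/L)\big],
\end{equation}
with constants that also depend on $\phi$ and $\nu$. The only interacting point left out is $w=1$, that is, $\phi=\pi$ at half filling. There $\Xi W\Xi^{-1}=(-1)^LW$. The antiunitary $\Xi$ then preserves the sector and commutes with $\mU$ up to a phase, so the model is not in the unitary symmetry class.

A vanishing density of interacting gates also suffices. Let $\mathcal G$ consist of $m$ disjoint edges, and fix $0<w\le2/3$. Then $\gamma=1-Z=2mw/L$. If $L^{9/10}\le m=o(L)$, Corollary~\ref{cor:weak} applies, and a linear ramp begins at
\begin{equation}
t_{\rm Th}\simeq\frac L{2mw}\ln\frac Lm .
\end{equation}

The ring also shows why the density must be kept away from $0$ and $1$. Fix $t\ge2$ and $0<\phi<\pi$. The leading term of Eq.~\eqref{eq:ring} grows as $\nu^{1-t}$ when $\nu\to0$, which is not integrable. Since $\nu_0$ is arbitrary and every $\mK_N$ is nonnegative, $L^{-1}\sum_N\mK_N(t)\to\infty$. At fixed time, the full Fock-space SFF is dominated by nearly empty and nearly full sectors, in which particles or holes rarely collide.

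\section{Discussion and Conclusion}\label{sec:concl}

We have computed the SFF of the single-particle CUE composed with an interacting number-conserving circuit of bounded depth, at finite density and in the time window~\eqref{eq:hyp}. The interaction has two separate effects. It confines the replica integral to pairings, of which $t$ are compatible with the two traces. It also damps the $t(t-1)$ modes that connect different pairs, by a factor $Z$ per period. These modes form $t-1$ orbits under time translation, and each orbit contributes $(1-Z^t)^{-1}$. The exponential ramp is the growth of this fluctuation determinant, and the linear ramp remains once the determinant has returned to one.

Several questions remain open. The exponents in Eq.~\eqref{eq:hyp} are probably not optimal. We expect Eq.~\eqref{eq:main} to hold asymptotically at fixed $t$ as soon as $\gamma L\to\infty$, and the ramp to continue to the many-body Heisenberg time, but we have proved neither statement. The single-particle orthogonal and symplectic ensembles of Ref.~\cite{IVF} need a new localization argument, because their averages are not projectors. Finally, replacing $\hat U$ by a shallow matchgate circuit would restore spatial locality, and would allow diffusion to compete with quasiparticle decay in setting the Thouless time.

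\end{document}
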